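# A SHORT PROOF OF CONSISTENCY OF A KERNEL-TYPE ESTIMATOR OF THE INTENSITY OF A CYCLIC POISSON PROCESS WITH LINEAR TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mangku, Siswadi and Budiarti proved mean-square consistency of a kernel-type estimator of the periodic component of a Poisson intensity with known period and a linear trend. Their theorem concerns one realization observed on $[0,n]$. It holds at every Lebesgue point, for a kernel that is a bounded density on $[-1,1]$ and bandwidths with $h_n\to0$ and $h_n\ln n\to\infty$. We give a short, self-contained proof with no additional assumptions. A single exactly computed integral controls both the mean and the variance of the kernel sum.

*2020 Mathematics Subject Classification:* 60G55, 62G05, 62G20.

*Key words and phrases:* cyclic Poisson process, linear trend, kernel estimator, Lebesgue point, mean-square consistency.

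## 1. Introduction

Consider a Poisson process $N$ on $[0,\infty)$ whose intensity is locally integrable and has the form

$$\lambda(x)=\lambda_c(x)+ax. \tag{1}$$

The function $\lambda_c:\mathbb R\to\mathbb R$ has a known period $\tau>0$, while $\lambda_c$ itself and the slope $a\ge0$ are unknown. We let (1) define $\lambda$ on all of $\mathbb R$, so that

$$\lambda(x+k\tau)=\lambda(x)+ak\tau\qquad(x\in\mathbb R,\ k\in\mathbb Z). \tag{2}$$

The data are the points of one realization of $N$ that fall in $[0,n]$, and all limits are taken as the window length $n$ tends to infinity. The quantity to be estimated is $\lambda_c(s)$, where $s\ge0$ is a fixed Lebesgue point of $\lambda$:

$$\omega(h):=\frac1{2h}\int_{-h}^{h}|\lambda(s+x)-\lambda(s)|\,dx\to0\qquad\text{as }h\downarrow0. \tag{3}$$

Kernel estimation without trend was studied by Helmers, Mangku and Zitikis ([3], [4]). Helmers and Mangku [2] treated model (1) with the uniform kernel. Mangku, Siswadi and Budiarti [6] extended their estimator to general kernels and proved it consistent. The aim of this paper is a simpler proof of that result, Theorem 1 of [6].

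The proof in [6], the only earlier one known to us for general kernels, separates the periodic part from the trend. It expands the mean of the kernel sum into five integrals and its variance into four more. It then bounds a covariance, and it relies on moment expansions for the slope estimator taken from [2].

We keep $\lambda$ in one piece inside the kernel sum. By (2), the contribution of the $k$-th cycle, when fully observed, has a mean that is *exactly* affine in $k$. Its variance needs no further integration, because a bounded nonnegative Poisson integral has variance at most its mean times the bound on the integrand. Thus one integral replaces the nine. The triangle inequality in $L^2$ removes the covariance, and a crude bound on the slope estimator, proved below, is enough.

The tools themselves are standard. Independence over disjoint intervals and the harmonic sum estimate are already used in [6]. Viewing a long record as a sequence of short ones is also a familiar device (see, e.g., [1]).

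## 2. Construction of the estimator and results

The kernel $K:\mathbb R\to\mathbb R$ is assumed to be (K1) a probability density, (K2) bounded by a constant $M$, and (K3) zero outside $[-1,1]$. It need not be symmetric. The bandwidths $h_n>0$ are assumed to satisfy

$$h_n\to0,\qquad h_n\ln n\to\infty. \tag{4}$$

For $n>\tau$ write $h=h_n$ and $L=\ln(n/\tau)$, and put

$$Y_k=\frac1h\int_0^nK\Big(\frac{x-s-k\tau}{h}\Big)N(dx),\qquad S_n=\sum_{k=1}^\infty\frac{Y_k}{k}.$$

In this notation, the estimators of $a$, $\lambda_c(s)$ and $\lambda(s)$ considered in [6] are

$$\hat a_n=\frac{2N([0,n])}{n^2},\qquad \hat\lambda_{c,n,K}(s)=\frac{S_n}{L}-\hat a_n\Big(s+\frac nL\Big),\qquad \hat\lambda_{n,K}(s)=\hat\lambda_{c,n,K}(s)+\hat a_ns. \tag{5}$$

The idea of the construction, which comes from [2], is that $Y_k$ is a noisy reading of $\lambda(s)+ak\tau$. Averaging about $n/\tau$ such readings with weights $1/k$ gives roughly $\lambda_c(s)+a(s+n/L)$, and the second summand is then estimated and subtracted.

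Write $\|X\|_2=(\mathbf EX^2)^{1/2}$. Constants, including those implicit in $O(\cdot)$, never depend on $n$ or $k$. We need only the following fact about the slope estimator (sharper expansions are given in [2]).

**Lemma 1.** *If the intensity $\lambda$ is locally integrable and of the form (1), then $\|\hat a_n-a\|_2=O(1/n)$.*

*Proof.* Since $\lambda_c$ is periodic and locally integrable, the Poisson variable $N([0,n])$ has mean and variance $\int_0^n\lambda(x)\,dx=an^2/2+O(n)$. Hence $\hat a_n$ has bias $O(1/n)$ and variance $O(1/n^2)$. ∎

The main result is Theorem 1 of [6], stated here with the error bound that the proof provides.

**Theorem 1.** *Let the intensity $\lambda$ be locally integrable and of the form (1), and let $s\ge0$ be a Lebesgue point of $\lambda$. Under (K1)–(K3) and (4),*

$$\big\|\hat\lambda_{c,n,K}(s)-\lambda_c(s)\big\|_2\le2M\omega(h_n)+O\Big(\frac1{\sqrt{h_n\ln n}}\Big). \tag{6}$$

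*In particular, $\hat\lambda_{c,n,K}(s)\to\lambda_c(s)$ in mean square, and therefore in probability.*

The errors of $\hat\lambda_{n,K}(s)$ and $\hat\lambda_{c,n,K}(s)$ differ by $(\hat a_n-a)s$. By Lemma 1 we therefore also recover Corollary 1 of [6].

**Corollary 1.** *Under the assumptions of Theorem 1, $\hat\lambda_{n,K}(s)\to\lambda(s)$ in mean square and in probability.*

## 3. Proof of Theorem 1

The assumptions of Theorem 1 are in force throughout this section. Define the local average

$$b_n=\int_{-1}^1K(u)\lambda(s+hu)\,du.$$

The theorem follows from Lemma 1 and the next two lemmas.

**Lemma 2.** (Error of the local average) *We have $|b_n-\lambda(s)|\le2M\omega(h)$.*

**Lemma 3.** (Error of the kernel sum) *We have $\|S_n-b_nL-an\|_2=O\big(\sqrt{L/h}\big)$.*

Indeed, (5) and $\lambda_c(s)=\lambda(s)-as$ give the identity

$$\hat\lambda_{c,n,K}(s)-\lambda_c(s)=\big(b_n-\lambda(s)\big)+\frac{S_n-b_nL-an}{L}-(\hat a_n-a)\Big(s+\frac nL\Big).$$

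By Lemmas 2, 3 and 1 respectively, the three terms have $L^2$ norms at most $2M\omega(h)$, $O(1/\sqrt{hL})$ and $O(1/L)$. Since $L\sim\ln n$ and $1/L=O(1/\sqrt{hL})$, the triangle inequality yields (6). The right side of (6) tends to $0$ by (3) and (4).

**Proof of Lemma 2**

By (K1)–(K3),

$$|b_n-\lambda(s)|\le M\int_{-1}^1|\lambda(s+hu)-\lambda(s)|\,du=2M\omega(h).\qquad∎$$

**Proof of Lemma 3**

We use Campbell's formulas ([5], Section 3.2). For a measurable function $f:[0,\infty)\to[0,c]$ with bounded support, they give

$$\mathbf E\int f\,dN=\int f\lambda\,dx,\qquad \operatorname{Var}\int f\,dN=\int f^2\lambda\,dx\le c\,\mathbf E\int f\,dN. \tag{7}$$

Take $n$ so large that $2h<\tau$ and $n>s+\tau$. The intervals $I_k=[s+k\tau-h,\ s+k\tau+h]$, $k\ge1$, are then disjoint subsets of $[0,\infty)$. As $Y_k$ depends only on the points of $N$ in $I_k$, the $Y_k$ are independent.

Let $I_m$ be the last of these intervals to meet $[0,n]$. Then $I_k\subset[0,n]$ for $k<m$, and $Y_k=0$ for $k>m$. Since $m=\lfloor(n-s+h)/\tau\rfloor$,

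$$m\tau=n+O(1),\qquad\sum_{k=1}^m\frac1k=L+O(1). \tag{8}$$

The one integral we need is evaluated by substituting $x=s+k\tau+hu$ and using (2):

$$\mu_k:=\frac1h\int_{I_k}K\Big(\frac{x-s-k\tau}{h}\Big)\lambda(x)\,dx=b_n+ak\tau.$$

The sequence $b_n$ is bounded, by Lemma 2 and (3). Hence $\mu_k\le Ck$ for a constant $C$, and (8) gives

$$\sum_{k=1}^m\frac{\mu_k}{k}=b_n\sum_{k=1}^m\frac1k+am\tau=b_nL+an+O(1). \tag{9}$$

Now apply (7) with $c=M/h$. It gives $\mathbf EY_k=\mu_k$ for $k<m$, and $0\le\mathbf EY_m\le\mu_m$, because cutting off a nonnegative integrand at $n$ can only decrease its integral. It also gives $\operatorname{Var}Y_k\le(M/h)\,\mathbf EY_k\le CMk/h$ for all $k\le m$. By independence and (8),

$$\Big\|S_n-\sum_{k=1}^m\frac{\mu_k}{k}\Big\|_2^2=\sum_{k=1}^m\frac{\operatorname{Var}Y_k}{k^2}+\Big(\frac{\mu_m-\mathbf EY_m}{m}\Big)^2\le\frac{CM}{h}\sum_{k=1}^m\frac1k+C^2=O\Big(\frac Lh\Big).$$

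Since $L/h\to\infty$, this bound and (9) prove Lemma 3, and with it Theorem 1. ∎

## References

[1] D. Gervini and S. A. Kopischke, "Trend and seasonality estimation for point-process time series", preprint, arXiv:2605.21884 (2026).

[2] R. Helmers and I W. Mangku, "Estimating the intensity of a cyclic Poisson process in the presence of linear trend", *Ann. Inst. Statist. Math.* **61** (2009), 599–628.

[3] R. Helmers, I W. Mangku and R. Zitikis, "Consistent estimation of the intensity function of a cyclic Poisson process", *J. Multivariate Anal.* **84** (2003), 19–39.

[4] R. Helmers, I W. Mangku and R. Zitikis, "Statistical properties of a kernel-type estimator of the intensity function of a cyclic Poisson process", *J. Multivariate Anal.* **92** (2005), 1–23.

[5] J. F. C. Kingman, *Poisson Processes*, Clarendon Press, Oxford, 1993.

[6] I W. Mangku, Siswadi and R. Budiarti, "Consistency of a kernel-type estimator of the intensity of the cyclic Poisson process with the linear trend", *J. Indones. Math. Soc.* **15** (2009), 37–48.
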